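# The size of closed formulas for hedging under multiple risk constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the least capital needed to keep the expected loss against a random benchmark below given tolerances at $n$ dates, in a complete market whose pricing measure is the historical one. For the loss $x^-$ and two dates, Jiao, Klopfenstein and Tankov expressed this price as a maximum of three affine functions of the tolerances. We find the corresponding formula for every $n$, every integrable benchmark and every piecewise affine convex loss. We then show that no term can be removed when the benchmark is a mean-reverting Markov chain with full support and continuous transitions. For the loss $x^-$, this includes i.i.d. uniform or lognormal benchmarks, and the number of terms is $3^{n^2+o(n^2)}$. For other losses, the base 3 is replaced by the number of distinct differences of slopes. Still for the loss $x^-$, we show that nested max–min formulas can require exponential length, and we find the exact worst-case error of natural truncated formulas for benchmarks in $[0,1]$.

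**Keywords** Multiple risk constraints · Shortfall risk · Swing options · Lower bounds · Random matrices

**Mathematics Subject Classification (2020)** 91G10 · 93E20 · 52C35

**JEL Classification** G11

## 1 Introduction

A pension fund, or a company with decommissioning liabilities, is reviewed at a series of dates and is allowed some expected shortfall at each review. The capital it needs is a function of these tolerances. A closed formula for this function shows which reviews drive the cost and how much a change in each tolerance is worth.

Hedging under one expected loss constraint was studied by Föllmer and Leukert [6] and, as a stochastic target problem, by Bouchard et al. [3]. Jiao et al. [11] imposed a constraint at each of $n$ dates and obtained dynamic programming principles. For problems with several dates, see also Bouchard et al. [2] and Bouveret and Picarelli [4]. These works mainly describe the price through recursions or partial differential equations.

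Closed formulas for random benchmarks are obtained in [11] when the market is complete and the pricing measure equals the historical one. We work in this setting throughout. Given a benchmark $(S_k)$, a loss function $\ell$ and tolerances $\alpha\in(0,\infty)^n$, the price under the European-style constraint is

$$V(\alpha)=\inf\{M_0:\ M\text{ is a supermartingale},\ \mathbb E[\ell(M_k-S_k)]\le\alpha_k,\ k=1,\dots,n\}.\tag{1.1}$$

For $\ell(x)=x^-$ and $n=2$, it is shown in [11, Sect. 4.1 and Lemma A.1] that

$$V(\alpha)=\max\big\{\mathbb E[S_1]-\alpha_1,\ \mathbb E[S_2]-\alpha_2,\ \mathbb E[S_1\vee\mathbb E[S_2|\mathcal F_1]]-\alpha_1-\alpha_2\big\}.\tag{1.2}$$

For any $n$ and a nondecreasing benchmark, the price is $\max_k\{\mathbb E[S_k]-\alpha_k\}$ [11, Proposition 3.7]. Both expressions are cases of

$$V_1(\alpha):=\max_{\emptyset\ne A\subset\{1,\dots,n\}}\Big\{\sup_{\tau\in A}\mathbb E[S_\tau]-\sum_{k\in A}\alpha_k\Big\},\tag{1.3}$$

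where the supremum is the price of a Bermudan option with exercise dates in $A$. One might therefore hope for a general formula with $2^n-1$ terms.

In this paper, we determine how far (1.2) extends. Let $\ell$ be convex, nonincreasing, bounded from below and piecewise affine, and let $C$ be the set of its absolute slopes. Our main results are as follows.

1. For every filtration and every integrable benchmark, $V(\alpha)=\max_{\lambda\in\Lambda_n}\{G(\lambda)-\lambda\cdot\alpha\}$. Here $G(\lambda)$ is the value of a swing contract, and $\Lambda_n$ is an explicit finite set that depends only on $n$ and $C$ (Theorem 3.1).
2. For every Markov benchmark satisfying a full support, continuity and mean reversion condition, each term is the only maximal one on a nonempty open set of tolerances (Theorem 3.4). Thus a Gaussian autoregression already needs every term that any benchmark can need.
3. The number of terms is $\kappa^{n^2+o(n^2)}$, where $\kappa=\#(C-C)$ (Theorem 3.6). For $\ell(x)=x^-$, we have $\kappa=3$. If the whole benchmark were revealed at the first date, $2^{n^2+o(n^2)}$ terms would suffice for this loss, so the larger base comes from the gradual arrival of information.

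We then examine three ways of looking for shorter formulas when $\ell(x)=x^-$. First, one can keep $n$ small. The complete formula for three dates has nine terms, and (1.3) already fails there. Second, one can nest maxima, minima and sums. We construct a benchmark with independent values for which every such expression has exponential length. Third, one can accept an error. For benchmarks in $[0,1]$, the worst-case error of (1.3) over all $n$ is exactly $1/e$, and we find the corresponding constant for a sequence of finer formulas. These lower bounds concern formulas, not numerical algorithms.

Several earlier results are close to ours. Randomized stopping times are familiar dual variables in the partial hedging of American claims; see e.g. Kociński [13]. Bardou et al. [1] show that a swing price with equal daily limits is piecewise affine in the global volume limits. Forcier et al. [7] show that multistage linear programs with stagewise independent random costs have value functions that are affine on the cells of a complex which does not depend on the cost distribution. The existence of some finite formula is therefore to be expected, at least for independent benchmarks. Our contribution is the exact list of terms, its validity for all filtrations, the necessity of every term, and the count. In a related static problem, Gopalan et al. [8] rule out tractable extensions of Border's theorem under a complexity assumption; our bounds are unconditional. The use of random matrices for counting goes back to work on threshold functions by Zuev [16] and Kahn et al. [12]. The one deep result we use is a singularity estimate of Jain et al. [10].

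Section 2 states the problem and defines $\Lambda_n$. Section 3 proves the three main results. Section 4 treats three dates, nested formulas and truncated formulas. Appendix A contains two elementary lemmas.

## 2 Problem formulation and rigid vectors

Let $(\Omega,\mathcal F,\mathbb P)$ carry a filtration $(\mathcal F_k)_{k=0}^n$ with $\mathcal F_0$ trivial, and write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. The benchmark $(S_k)_{k=1}^n$ is adapted and integrable. All $\mathbb P$-supermartingales are admissible portfolios, which is assumption (C) of [11] with $\mathbb Q=\mathbb P$. We write $|\cdot|$ for the $\ell^1$-norm and $e_k$ for the coordinate vectors.

**Assumption 2.1** There are $0=c_0<c_1<\dots<c_r=1$ and $b_1>\dots>b_r$ such that
$$\ell(x)=\sum_{i=1}^r(c_i-c_{i-1})(b_i-x)^+ .$$

This assumption is in force throughout. Up to a positive affine transformation, it covers every nonconstant loss that is convex, nonincreasing, bounded from below and has finitely many affine pieces. We put $C=\{c_0,\dots,c_r\}$ and $\kappa=\#(C-C)$.

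For $0\le y\le t$, define
$$\Psi(y,t)=\min_{1\le i\le r}\{t\,\ell(b_i)+yb_i\}.\tag{2.1}$$
The $i$th term is the minimum on $c_{i-1}t\le y\le c_it$, and the terms $i$ and $i+1$ agree exactly when $y=c_it$. By convex conjugacy,
$$t\,\ell(x)=\max_{0\le y\le t}\{\Psi(y,t)-yx\}.\tag{2.2}$$

**Swing values** Let $D_n=\{\lambda\in\mathbb R_+^n:|\lambda|\ge1\}$. A *plan* for $\lambda\in D_n$ is an adapted process $Y$ with $0\le Y_k\le\lambda_k$ and $\sum_kY_k=1$. Its remaining volume and the remaining capacity are
$$R_k=1-Y_1-\dots-Y_k,\qquad L_k=\lambda_{k+1}+\dots+\lambda_n .$$
We set
$$J(\lambda,Y)=\mathbb E\Big[\sum_{k=1}^n\big(Y_kS_k+\Psi(Y_k,\lambda_k)\big)\Big],\qquad G(\lambda)=\sup_{Y\text{ plan for }\lambda}J(\lambda,Y).$$
For $\ell(x)=x^-$, we have $\Psi=0$. Then $G(\lambda)$ is the price of a swing contract with total volume 1 and limit $\lambda_k$ at date $k$, and $G(\mathbf 1_A)$ is the Bermudan price in (1.3).

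**Lemma 2.2** *The supremum defining $G$ is attained. The function $G$ is concave, nondecreasing and bounded from above on $D_n$, and*
$$V(\alpha)=\sup_{\lambda\in D_n}\{G(\lambda)-\lambda\cdot\alpha\},\qquad\alpha\in(0,\infty)^n.$$

*Proof* The function $\Psi$ is concave, nondecreasing in $t$ and at most $yb_1$. This gives the three properties of $G$.

By the Doob decomposition, it suffices to use martingales $M_k=\mathbb E_k[X]$ in (1.1). Large constants satisfy all constraints strictly, and $V>-\infty$ by Jensen's inequality. Lagrange duality and (2.2) therefore give $V(\alpha)=\sup_{\lambda\ge0}\{\widetilde G(\lambda)-\lambda\cdot\alpha\}$, where
$$\widetilde G(\lambda)=\inf_{X\in L^1}\max_Y\Big\{J(\lambda,Y)+\mathbb E\Big[X\Big(1-\sum_kY_k\Big)\Big]\Big\}$$
and $Y$ ranges over adapted processes with $0\le Y_k\le\lambda_k$.

This set of processes is convex and weakly compact in $L^2$. On it, the expression in braces is concave and norm continuous in $Y$, hence weakly upper semicontinuous. It is also affine and continuous in $X$. By Sion's minimax theorem, we may exchange the infimum and the maximum. The infimum over $X$ is $-\infty$ unless $\sum_kY_k=1$. Thus $\widetilde G=G$ on $D_n$ and $\widetilde G=-\infty$ elsewhere. Attainment follows from the same compactness. □

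**Rigid vectors** For $0\le k\le n$, let
$$\mathcal C_k=\{a\in C^n:a_1=\dots=a_k=0\},\quad\Sigma_k=\{a\cdot\lambda:a\in\mathcal C_k\},\quad I_k=[1-\lambda_1-\dots-\lambda_k,\,1].$$
In particular, $\Sigma_n=\{0\}$ and $I_0=\{1\}$. Every plan satisfies $R_k\in I_k$.

**Definition 2.3** A vector $h\in\mathbb R^n$ is a *flex* of $\lambda\in D_n$ if the following conditions hold:

- (F1) $h_k=0$ whenever $\lambda_k=0$.
- (F2) $a\cdot h=0$ whenever $a\in C^n$ and $a\cdot\lambda=1$.
- (F3) $a\cdot h=a'\cdot h$ whenever, for some $k$, we have $a,a'\in\mathcal C_k$ and $a\cdot\lambda=a'\cdot\lambda\in I_k$.

We call $\lambda$ *rigid* if its only flex is $0$. The set of rigid vectors is denoted by $\Lambda_n$.

Each condition has the form $x\cdot h=0$, where $x\in(C-C)^n$ and $x\cdot\lambda\in\{0,1\}$. A rigid vector is thus the unique solution of $n$ equations taken from a list of $2\kappa^n$. Hence
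$$\#\Lambda_n\le\binom{2\kappa^n}{n}\le2\kappa^{n^2}.\tag{2.3}$$

## 3 Solution for an arbitrary number of dates

### 3.1 The closed formula

**Theorem 3.1** *For every filtration, every integrable adapted benchmark and every $\alpha\in(0,\infty)^n$,*
$$V(\alpha)=\max_{\lambda\in\Lambda_n}\{G(\lambda)-\lambda\cdot\alpha\}.\tag{3.1}$$

*Proof* By Lemma 2.2, it suffices to bound $J(\lambda^0,Y^0)-\lambda^0\cdot\alpha$ by the right-hand side for every $\lambda^0\in D_n$ and every plan $Y^0$ for $\lambda^0$.

*Step 1: Reduction to a finite tree.* Applying Lemma A.1 to $\lfloor mY^0_k\rfloor/m$ gives plans with finitely many values that converge uniformly to $Y^0$ as $m\to\infty$. We may therefore assume that $Y^0$ generates a finite filtration $\mathbb H$. We discard its null atoms.

The pairs $(\lambda,Y)$ with $\lambda\in D_n$ and $Y$ an $\mathbb H$-adapted plan for $\lambda$ form a finite-dimensional polyhedron. On it, the function $\Phi=J(\lambda,Y)-\lambda\cdot\alpha$ is continuous and tends to $-\infty$ as $|\lambda|\to\infty$. Its maximizers form a nonempty compact set. Choose a maximizer $(\lambda,Y)$ for which the Euclidean norm of $\lambda$ is largest. It is enough to prove that $\lambda$ is rigid.

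*Step 2: A flex moves the plan.* Let $h$ be a flex of $\lambda$. Put $\rho_0=0$ and, for $k\ge1$,
$$\rho_k=\begin{cases}a\cdot h&\text{if }R_k=a\cdot\lambda\text{ for some }a\in\mathcal C_k,\\ \rho_{k-1}-(Y_k/\lambda_k)h_k&\text{otherwise,}\end{cases}$$
with $0/0=0$. Since $R_k\in I_k$, condition (F3) shows that this is well defined. By (F2), the first rule also holds at $k=0$. The process $\rho$ is $\mathbb H$-adapted and $\rho_n=0$. Hence $Z_k=\rho_{k-1}-\rho_k$ is adapted and sums to zero. We claim that for $c\in C$,
$$Y_k=c\lambda_k\ \Longrightarrow\ Z_k=ch_k.\tag{3.2}$$
If the second rule defines $\rho_k$, this is immediate, using (F1) when $\lambda_k=0$. If the first rule applies, then $R_{k-1}=(a+ce_k)\cdot\lambda$ with $a+ce_k\in\mathcal C_{k-1}$. So $\rho_{k-1}=a\cdot h+ch_k$, which gives (3.2).

*Step 3: Conclusion.* Consider $(\lambda+\varepsilon h,Y+\varepsilon Z)$ for small $\varepsilon$ of either sign. If $\lambda_k=0$, the point $(Y_k,\lambda_k)$ does not move. Otherwise, on each atom, it either stays on a ray $y=ct$ with $c\in C$, by (3.2), or stays strictly between two consecutive rays. So the perturbed pair is feasible and $\Phi$ is affine in $\varepsilon$. Since $\varepsilon=0$ is a maximum, $\Phi$ is constant in $\varepsilon$. The choice of $\lambda$ then forces $h=0$. □

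**Remark 3.2** Suppose that $\mathcal F_1=\mathcal F_n$. Then we can use $\sigma(Y^0)$ at every date $k\ge1$ in Step 1, and construct $Z$ atom by atom from (F1) and (F2) alone. Indeed, impose (3.2). If some $Y_k$ lies outside $\lambda_kC$, use that coordinate to make $\sum_kZ_k$ vanish. Otherwise the sum vanishes by (F2). In this case, (3.1) needs at most $(n+(\#C)^n)^n$ terms.

### 3.2 Necessity of every term

We introduce the following condition, in which $\Delta=b_1-b_r$.

**(MR)** The benchmark is an $(\mathcal F_k)$-Markov chain on an open interval $\mathcal S$. It starts from a constant $S_0$, and its transition kernels $P_1,\dots,P_n$ have these properties:

- (i) Each $P_k(s,\cdot)$ charges every nonempty open subinterval of $\mathcal S$.
- (ii) Each $P_k$ preserves the class of continuous functions of at most linear growth.
- (iii) For $1\le k<n$, let $\underline m_k(s)=\mathbb E[\min_{j>k}S_j|S_k=s]$ and $\overline m_k(s)=\mathbb E[\max_{j>k}S_j|S_k=s]$. There are $s_-,s_+\in\mathcal S$, possibly depending on $k$, with $s_-<\underline m_k(s_-)-\Delta$ and $s_+>\overline m_k(s_+)+\Delta$.

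Here are three examples, each in its natural filtration. Let $X_k=\theta X_{k-1}+\xi_k$, where $X_0$ is constant, $0\le\theta<1$ and the $\xi_k$ are independent nondegenerate Gaussian variables.

- The benchmark $S=X$ satisfies (MR) for every $\ell$. Indeed, $\overline m_k(s)\le\theta s+O(1)$ as $s\to\infty$, and symmetrically as $s\to-\infty$.
- For $\ell(x)=x^-$, we have $\Delta=0$, and $S=e^X$ satisfies (MR). Indeed, there is $K>0$ with $\overline m_k(s)\le Ks^\theta$ for $s\ge1$ and $\underline m_k(s)\ge s^\theta/K$ for $s\le1$. The numerical example of [11, Sect. 4.1] is of this type.
- For $\ell(x)=x^-$, every integrable i.i.d. benchmark with values and full support in an open interval satisfies (MR).

Fix $\lambda\in D_n$. Put $g_n(0,s)=0$ and, for $0\le q\le L_{k-1}$,
$$f_k(q,s)=\max\{ys+\Psi(y,\lambda_k)+g_k(q',s):\ y\in[0,\lambda_k],\ q'\in[0,L_k],\ y+q'=q\},\tag{3.3}$$
$$g_{k-1}(q,s)=\int f_k(q,s')\,P_k(s,ds').$$
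We extend concave functions by $-\infty$ outside their domain. A *corner* is a point of the domain with more than one supergradient, so endpoints are corners. The set of corners of $\Psi(\cdot,\lambda_k)$ is $\lambda_kC$.

**Lemma 3.3** *Let (MR) hold.*

*1) For all $k$ and $s$, the function $g_k(\cdot,s)$ is concave and piecewise affine, and its set of corners is exactly $\Sigma_k$.*

*2) Let $k\ge1$, $y\in[0,\lambda_k]$ and $q'\in[0,L_k]$, and suppose that $y\in\lambda_kC$ or $q'\in\Sigma_k$. Then for all $s$ in some nonempty open subset of $\mathcal S$, the pair $(y,q')$ is the only maximizer in (3.3) for $q=y+q'$.*

*Proof* We use backward induction. Along with 1), we prove that $g_k(q,\cdot)$ is continuous with at most linear growth, and that the slopes of $g_k(\cdot,s)$ lie in $[\underline m_k(s)+b_r,\overline m_k(s)+b_1]$. These statements are trivial for $k=n$, where there are no slopes. Assume them for some $k\ge1$.

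*Step 1: Regularity.* The graph of $f_k(\cdot,s)$ is obtained by arranging the segments of the graphs of $y\mapsto ys+\Psi(y,\lambda_k)$ and $g_k(\cdot,s)$ in order of decreasing slope. So $f_k(\cdot,s)$ is concave and piecewise affine, with corners in $\lambda_kC+\Sigma_k=\Sigma_{k-1}$. Each of its slopes is either some $s+b_i$ or a slope of $g_k(\cdot,s)$.

For fixed $q$, the maximum in (3.3) may be restricted to the finitely many pairs with $y\in\lambda_kC$ or $q'\in\Sigma_k$. Hence $f_k(q,\cdot)$ is continuous with at most linear growth. Integrating and using (ii), we obtain all the statements for $g_{k-1}$, except that every point of $\Sigma_{k-1}$ is a corner.

*Step 2: Matching supergradients.* Let $(y,q')$ be as in 2). Let $A$ and $B(s)$ be the relative interiors of the superdifferentials of $\Psi(\cdot,\lambda_k)$ at $y$ and of $g_k(\cdot,s)$ at $q'$. Each is a point or an open interval, and at least one is an open interval. We claim that
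$$(s+A)\cap B(s)\ne\emptyset\quad\text{for all }s\text{ in a nonempty open subset of }\mathcal S.\tag{3.4}$$
If $\lambda_k=0$ or $L_k=0$, one of the two sets is $\mathbb R$ and the claim is clear.

Otherwise $k<n$, and $B(s)-A$ is a nonempty open interval $(u(s),v(s))$. Each of $u$ and $v$ is continuous or identically infinite, because the slopes of $g_k$ are difference quotients between fixed points of $\Sigma_k$. The closure of $A$ contains some $b_i$, and the closure of $B(s)$ contains a slope of $g_k(\cdot,s)$. Therefore
$$u(s)\le\overline m_k(s)+\Delta,\qquad v(s)\ge\underline m_k(s)-\Delta .$$
The open sets $\{s:s>u(s)\}$ and $\{s:s<v(s)\}$ cover $\mathcal S$, and both are nonempty by (iii). Since $\mathcal S$ is connected, they intersect. This proves (3.4).

*Step 3: Conclusion.* Take $s$ as in (3.4) and $p\in(s+A)\cap B(s)$. Then $y$ maximizes $z\mapsto zs+\Psi(z,\lambda_k)-pz$, and $q'$ maximizes $z\mapsto g_k(z,s)-pz$. At least one of these maximizers is unique. Adding the two inequalities proves 2).

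If both $y\in\lambda_kC$ and $q'\in\Sigma_k$, the intersection in (3.4) is an open interval of supergradients of $f_k(\cdot,s)$ at $y+q'$. So every point of $\Sigma_{k-1}$ is a corner of $f_k(\cdot,s)$ for a nonempty open set of $s$. By (i) and concavity, it remains a corner after integration. □

**Theorem 3.4** *Let (MR) hold. For every $\lambda\in\Lambda_n$, there is a nonempty open set of $\alpha\in(0,\infty)^n$ on which $\lambda$ is the only maximizer in (3.1). Consequently, every representation of $V$ as a maximum of finitely many affine functions contains all the terms of (3.1).*

*Proof* Fix $\lambda\in\Lambda_n$.

*Step 1: Behaviour of optimal plans.* For any plan $Y$, the Markov property gives
$$J(\lambda,Y)=g_0(1,S_0)-\sum_{k=1}^n\mathbb E\big[f_k(R_{k-1},S_k)-Y_kS_k-\Psi(Y_k,\lambda_k)-g_k(R_k,S_k)\big].$$
Each bracket is nonnegative, and all vanish if we always select the smallest maximizing $y$ in (3.3). Hence $G(\lambda)=g_0(1,S_0)$, and every optimal plan almost surely selects a maximizer at each date. By Lemma 3.3 and (i), an optimal plan therefore satisfies
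$$\mathbb P[Y_k=y\,|\,\mathcal F_{k-1}]>0\quad\text{a.s. on }\{R_{k-1}=y+q'\}\tag{3.5}$$
for every pair $(y,q')$ as in part 2) of that lemma.

*Step 2: An affine direction is a flex.* Suppose that $\lambda\pm h\in D_n$ and
$$G(\lambda+h)+G(\lambda-h)=2G(\lambda).$$
Condition (F1) is clear. Let $Y^\pm$ be optimal for $\lambda\pm h$, and put $Y=(Y^++Y^-)/2$ and $Z=(Y^+-Y^-)/2$. By concavity, $Y$ is optimal for $\lambda$, and the midpoint inequality for $\Psi$ is almost surely an equality at each date.

It follows that (3.2) holds. For $\lambda_k=0$ or $c\in\{0,1\}$, this is forced by $0\le Y_k^\pm\le\lambda_k\pm h_k$. For $c=c_i$ with $0<i<r$, the terms $i$ and $i+1$ of (2.1) are both minimal at the midpoint. By the equality above, both are minimal at the two endpoints, so $Y_k^\pm=c(\lambda_k\pm h_k)$.

Let $\rho_k=\sum_{j>k}Z_j=-\sum_{j\le k}Z_j$. This variable is $\mathcal F_k$-measurable, and $\rho_0=0$. Take $a\in\mathcal C_k$. Applying (3.5) at the dates $k+1,\dots,n$ shows that on $\{R_k=a\cdot\lambda\}$, the event
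$$\{Y_j=a_j\lambda_j\text{ for all }j>k\}$$
has positive conditional probability given $\mathcal F_k$. On this event, $\rho_k=a\cdot h$ by (3.2). Since $\rho_k$ is $\mathcal F_k$-measurable,
$$\rho_k=a\cdot h\quad\text{a.s. on }\{R_k=a\cdot\lambda\}.\tag{3.6}$$
For $k=0$, this is (F2).

Condition (F3) also follows from (3.6) once we know that $\mathbb P[R_k=q]>0$ for all $q\in\Sigma_k\cap I_k$. To see this, put
$$q_j=\min\{1,\ q+\lambda_{j+1}+\dots+\lambda_k\},\qquad0\le j\le k.$$
Then $q_0=1$, $q_k=q$, $0\le q_j\le L_j$ and $0\le q_{j-1}-q_j\le\lambda_j$. Moreover, either $q_j\in\Sigma_j$ or $q_{j-1}-q_j=0$. By (3.5), the remaining volume follows the path $q_0,\dots,q_k$ with positive probability. Thus $h$ is a flex, and so $h=0$.

*Step 3: Separation.* By Step 2, $(\lambda,G(\lambda))$ is an extreme point of $H=\{(\mu,v):\mu\in D_n,\ v\le G(\mu)\}$. We may assume $\#\Lambda_n>1$. Since $G$ is concave and nondecreasing, $H$ contains the polyhedron
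$$K=\operatorname{conv}\{(\mu,G(\mu)):\mu\in\Lambda_n\setminus\{\lambda\}\}+\mathbb R_+^n\times\mathbb R_- .$$
If $(\lambda,G(\lambda))$ belonged to $K$, it would be an extreme point of $K$ and hence one of the listed points, which it is not. Strict separation therefore gives $\beta\in\mathbb R^n_+$ and $t\ge0$ with
$$tG(\lambda)-\beta\cdot\lambda>tG(\mu)-\beta\cdot\mu\quad\text{for all }\mu\in\Lambda_n\setminus\{\lambda\}.$$
These finitely many strict inequalities persist under small perturbations, so we may take $t$ and all $\beta_k$ positive. Every $\alpha$ close to $\beta/t$ then has the required property.

Finally, a finite maximum of affine functions can agree with an affine function on an open set only if that function is one of its terms. □

### 3.3 The number of terms

Let $T=C-C$. The following lemma produces rigid vectors from hyperplanes.

**Lemma 3.5** *Let $w\in(0,\infty)^d$ with $|w|=1$, and suppose that $w^\perp$ is spanned by vectors in $T^d$. Then $(1,w)\in\Lambda_{d+1}$.*

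*Proof* Let $(h_1,h')$ be a flex. By (F2), $h_1=0$ and the coordinates of $h'$ sum to zero. Every $x\in T^d\cap w^\perp$ can be written as $a-a'$ with $a,a'\in C^d$. Then $a\cdot w=a'\cdot w\in[0,1]=I_1$, and (F3) gives $x\cdot h'=0$. So $h'$ is a multiple of $w$, and hence $h'=0$. □

Let $p_d$ be the probability that a $d\times d$ matrix with independent entries, uniform on $T$, is singular. We use the theorem of Jain, Sah and Sawhney [10, Theorem 1.4 of the arXiv version, with $t=0$]. For this distribution, it states that for every $\varepsilon>0$ and all sufficiently large $d$,
$$p_d\le\big(2d+(1+\varepsilon)^d\big)\kappa^{-d}.\tag{3.7}$$

**Theorem 3.6** *For a fixed loss function, $\#\Lambda_n=\kappa^{n^2+o(n^2)}$ as $n\to\infty$.*

*Proof* The upper bound is (2.3). For the lower bound, let $d=n-1$, and let $X_1,\dots,X_d$ be independent and uniform on $T^d$. Let $W$ be the span of $X_1,\dots,X_{d-1}$, and put $N=\#(W\cap T^d)$. Then
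$$\mathbb E[N]=\kappa^d\,\mathbb P[X_d\in W]\le\kappa^dp_d .$$
So $N\le4\kappa^dp_d$ with probability at least $3/4$. The probability that some maximal minor of the matrix $(X_1,\dots,X_{d-1})$ vanishes is at most $dp_{d-1}$, which is below $1/4$ for large $d$.

Thus at least $\frac12\kappa^{d(d-1)}$ tuples span a hyperplane that contains at most $4\kappa^dp_d$ points of $T^d$ and whose normal has no zero coordinate. Each such hyperplane comes from at most $(4\kappa^dp_d)^{d-1}$ tuples. There are therefore at least $\frac12(4p_d)^{-(d-1)}$ of these hyperplanes.

Since $T=-T$, changing the signs of coordinates preserves $T^d$. We can make every normal positive in this way, identifying at most $2^d$ hyperplanes at a time. By Lemma 3.5,
$$\#\Lambda_n\ge2^{-d-1}(4p_d)^{-(d-1)},\tag{3.8}$$
and (3.7) completes the proof. □

For example, the base is 3 for $C=\{0,1\}$, 5 for $C=\{0,\frac12,1\}$, and 7 for $C=\{0,c,1\}$ with $c\ne\frac12$. By (3.8), a bound $p_d\le d^{O(1)}\kappa^{-d}$ improves the $o(n^2)$ to $O(n\log n)$. Estimates of this precision are the subject of the recent preprint [9], which we do not use.

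## 4 Examples and comparison with shorter formulas

Throughout this section, $\ell(x)=x^-$.

### 4.1 Two and three dates

For $n=2$, condition (F3) adds nothing to (F1) and (F2). We get $\Lambda_2=\{(1,0),(0,1),(1,1)\}$, and (3.1) becomes (1.2).

**Proposition 4.1** *Let $n=3$, and put $\overline S=\mathbb E_1[S_2\vee\mathbb E_2S_3]$ and $\underline S=\mathbb E_1[S_2\wedge\mathbb E_2S_3]$. Then $V(\alpha)$ is the largest of the seven terms of (1.3) and the two terms*
$$\tfrac12\mathbb E[\overline S+S_1\vee\underline S]-\tfrac12(\alpha_1+\alpha_2+\alpha_3),\qquad\tfrac12\mathbb E[S_1\vee\overline S+S_1\vee\underline S]-\alpha_1-\tfrac12(\alpha_2+\alpha_3).$$

*Proof* The only condition that (F3) can add is $h_2=h_3$, when $\lambda_2=\lambda_3\le1\le\lambda_1+\lambda_2$. If a coordinate of $\lambda$ vanishes, this condition is redundant and we are in the two-date case.

Let $\lambda$ be rigid with positive coordinates. Then $|\lambda|>1$, because otherwise there is only one condition on $h$. The coordinates different from 1 must be determined by equations $\lambda_i+\lambda_j=1$ and $\lambda_2=\lambda_3$ among themselves. This is impossible for a single coordinate. For two coordinates it gives $(1,\frac12,\frac12)$, and for three it gives $(\frac12,\frac12,\frac12)$. Both vectors are rigid, as are the seven nonzero vectors in $\{0,1\}^3$.

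When $\lambda_2=\lambda_3=\frac12$, the first half unit of volume kept after date 1 is worth $\overline S$ per unit, and the second is worth $\underline S$ per unit. Comparing these with $S_1$ gives the two values of $G$. □

For i.i.d. uniform values on $(0,1)$, the Bermudan prices with one, two and three dates are $\frac12$, $\frac58$ and $\frac{89}{128}$. The two new constants are $\frac{153}{256}$ and $\frac{81}{128}$. At $\alpha=(\frac1{32},\frac18,\frac18)$, we find $V=\frac{61}{128}$, whereas (1.3) gives $\frac{60}{128}$.

### 4.2 Nested formulas

A function with many affine pieces may still have a short expression. For instance, $\sum_k(1-\alpha_k)^+$ has $2^n$ pieces. We show that nesting cannot give short formulas for $V$ in general.

An *expression* is a finite binary tree whose leaves are affine functions of $\alpha$ and whose other nodes are the operations $+$, $\vee$ and $\wedge$. Its *length* is its number of leaves. The coefficients are arbitrary real numbers and may depend on the benchmark in any way. Allowing multiplication by real constants changes nothing, since constants can be pushed to the leaves. The idea of deriving lower bounds from the breakpoints of a one-parameter problem is taken from Mulmuley [14].

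**Theorem 4.2** *For every $n\ge4$, there are a benchmark with independent values in $[0,1]$ and tolerances $\alpha_2,\dots,\alpha_n>0$ such that $\alpha_1\mapsto V(\alpha)$ has at least $2^{n-3}$ affine pieces. For this benchmark, every expression for $V$ has length at least $2^{(n-3)/7}$.*

*Proof* Let $S_2,\dots,S_n$ be i.i.d. uniform on $(0,1)$. Let $S_1$ be an independent Bernoulli variable whose mean $\delta$ is chosen below. We use the natural filtration.

For $\mu=(\mu_2,\dots,\mu_n)\ge0$ and $q\in[0,1]$, let $\Gamma(\mu,q)$ be the supremum of $\mathbb E[\sum_{k\ge2}Y_kS_k]$ over processes adapted to $S_2,\dots,S_n$ with $0\le Y_k\le\mu_k$ and $\sum_{k\ge2}Y_k\le q$. This function is concave, nondecreasing, and 1-Lipschitz in $\mu$ and in $q$. By Lemma A.1, the volume constraint may be replaced by an equality when $q\le|\mu|$.

*Step 1: Fixing the later multipliers.* Put
$$w=2^{3-n}(1,1,2,4,\dots,2^{n-4})\in\mathbb R^{n-2},\qquad\mu^*=(1,w).$$
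We have $|w|=1$, and the vectors $e_j-e_1-\dots-e_{j-1}$, $2\le j\le n-2$, span $w^\perp$. So $\mu^*\in\Lambda_{n-1}$ by Lemma 3.5.

By Theorem 3.4 and Lemma 2.2, there are $\alpha'\in(0,\infty)^{n-1}$ and $\eta\in(0,1)$ such that $\mu^*$ maximizes $\Gamma(\mu,1)-\beta\cdot\mu$ on $D_{n-1}$ whenever $\|\beta-\alpha'\|_\infty\le\eta$. Since $\mu^*$ is interior to $D_{n-1}$, it is a maximizer on all of $\mathbb R_+^{n-1}$, by concavity. Choosing $\beta_k=\alpha'_k-\eta\operatorname{sign}(\mu_k-\mu_k^*)$, we get
$$\Gamma(\mu,1)-\alpha'\cdot\mu\le\Gamma(\mu^*,1)-\alpha'\cdot\mu^*-\eta|\mu-\mu^*|.\tag{4.1}$$

*Step 2: Varying the first tolerance.* Take $\delta=\eta/2$. In Lemma 2.2, it suffices to consider $\lambda=(t,\mu)\in D_n$ with $t\le1$. Conditioning on $S_1$ and using Lemma A.1, we obtain
$$G(t,\mu)=(1-\delta)\Gamma(\mu,1)+\delta\big(t+\Gamma(\mu,1-t)\big).$$
The difference $G(t,\mu)-\Gamma(\mu,1)$ is $\eta$-Lipschitz in $\mu$. By (4.1), $\mu^*$ maximizes $G(t,\mu)-\alpha'\cdot\mu$ for every $t$. Hence
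$$V(\alpha_1,\alpha')=\text{const}+\max_{0\le t\le1}\{\delta\gamma(t)-\alpha_1t\},\qquad\gamma(t)=t+\Gamma(\mu^*,1-t).$$

The function $\gamma$ is concave and nondecreasing. The verification argument in Step 1 of the proof of Theorem 3.4 applies to any initial volume, and identifies $\Gamma(\mu^*,\cdot)$ with the function $g_0$ of the last $n-1$ dates. By Lemma 3.3, $\gamma$ has a corner at every multiple of $2^{3-n}$ in $[0,1]$. Each of the $2^{n-3}$ corners $t<1$ is the only maximizer for a nonempty open interval of positive $\alpha_1$. This proves the first claim, and the second follows from Lemma A.2. □

### 4.3 Truncated formulas

For an integer $m\ge1$, define
$$V_m(\alpha)=\max\big\{G(\lambda)-\lambda\cdot\alpha:\ \lambda\in D_n\cap\{0,\tfrac1m,\dots,1\}^n\big\}.$$
This formula uses swing contracts with $m$ equal exercise rights and has at most $(m+1)^n$ terms. For $m=1$, it is (1.3). The constant in the next result is known from the correlation gap of uniform matroids (see Yan [15]), and the proof adapts the usual Poisson comparison to adapted plans.

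**Proposition 4.3** *If $0\le S_k\le1$ for all $k$, then*
$$0\le V(\alpha)-V_m(\alpha)\le\varepsilon_m:=e^{-m}m^m/m!\,.$$
*No smaller constant is valid for all $n$, even for i.i.d. benchmarks and equal tolerances.*

*Proof* The first inequality follows from Lemma 2.2. Let $\Pi_x$ denote a Poisson variable of mean $x$. We use the identity $\mathbb E[(\Pi_m/m-1)^+]=\varepsilon_m$.

*Step 1: Upper bound.* Let $Y$ be an optimal plan for $\lambda\in D_n$. On an auxiliary probability space, take the following independent variables: dates $K_1,K_2,\dots$ with law $\lambda/|\lambda|$, uniform variables $U_1,U_2,\dots$ on $(0,1)$, and an integer $N\in\{\lfloor m|\lambda|\rfloor,\lceil m|\lambda|\rceil\}$ with mean $m|\lambda|$. Put
$$\hat\lambda_k=\tfrac1m\#\{i\le N:K_i=k\},\qquad X_k=\tfrac1m\#\{i\le N:K_i=k,\ U_i\lambda_k\le Y_k\}.$$
Their auxiliary means are $\lambda_k$ and $Y_k$. For each auxiliary outcome, we have $\hat\lambda\in D_n$, and $X$ is adapted with $0\le X_k\le\hat\lambda_k$. Lemma A.1 gives
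$$G(\hat\lambda)\ge\mathbb E\Big[\sum_kX_kS_k-\Big(\sum_kX_k-1\Big)^+\Big].$$

For fixed $\omega\in\Omega$, the variable $m\sum_kX_k$ is a sum of independent Bernoulli variables with total mean $m$. It is therefore smaller than $\Pi_m$ in the convex order. Consequently, the auxiliary mean of $G(\hat\lambda)-\hat\lambda\cdot\alpha$ is at least $G(\lambda)-\lambda\cdot\alpha-\varepsilon_m$. Truncating the coordinates of $\hat\lambda$ at 1 leaves $G$ unchanged and does not increase $\hat\lambda\cdot\alpha$. Hence $V_m\ge V-\varepsilon_m$.

*Step 2: Sharpness.* Let $\phi(x)=\mathbb E[\min\{1,\Pi_{mx}/m\}]$. Since $\phi'(x)=\mathbb P[\Pi_{mx}<m]$, this function is concave. With $\beta=\phi'(1)>0$, we have
$$\max_{x\ge0}\{\phi(x)-\beta x\}=1-\varepsilon_m-\beta\ge0 .$$
For a large integer $j$, take $n=j^2$, i.i.d. Bernoulli values $S_k$ with mean $1/j$, and $\alpha_k=\beta/j$. Choose $\lambda_k=1/j$ and apply Lemma A.1 to $X_k=S_k/j$. This gives
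$$V(\alpha)\ge\mathbb E\Big[\min\Big\{1,\frac1j\sum_kS_k\Big\}\Big]-\beta\ \longrightarrow\ 1-\beta\quad\text{as }j\to\infty.$$

Now let $\lambda$ be any vector in the definition of $V_m$. Put $x=|\lambda|/j$, so that $\lambda\cdot\alpha=\beta x$. If $x\ge1/\beta$, the corresponding term is at most 0. Suppose that $x<1/\beta$. The variable $m\lambda_kS_k$ dominates a sum of $m\lambda_k$ independent copies of $S_k$ in the convex order. With $B$ binomial with parameters $m|\lambda|$ and $1/j$, we get
$$G(\lambda)\le\mathbb E[\min\{1,\lambda\cdot S\}]\le\mathbb E[\min\{1,B/m\}]\le\phi(x)+\frac{m}{\beta j}.$$
The last step uses Le Cam's bound $m|\lambda|/j^2$ on the total variation distance between $B$ and $\Pi_{mx}$. Thus $\limsup_jV_m(\alpha)\le1-\varepsilon_m-\beta$. □

## Appendix A: Technical lemmas

**Lemma A.1** *Let $\lambda\in\mathbb R_+^n$ and $0\le q\le|\lambda|$, and let $X$ be adapted with $0\le X_k\le\lambda_k$. There is a process $Y$ with $0\le Y_k\le\lambda_k$ and $\sum_kY_k=q$ such that $Y_k$ is a continuous function of $X_1,\dots,X_k$ and, on each path, either $Y_k\ge X_k$ for all $k$ or $Y_k\le X_k$ for all $k$. In particular, $\sum_k|Y_k-X_k|=|q-\sum_kX_k|$.*

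*Proof* Put $R_0=q$. Let $Y_k$ be the point of $[(R_{k-1}-L_k)^+,\,R_{k-1}\wedge\lambda_k]$ nearest to $X_k$, and let $R_k=R_{k-1}-Y_k$. By induction, the interval is nonempty and $0\le R_k\le L_k$. In particular, $R_n=0$.

Consider the first $k$, if any, with $Y_k\ne X_k$. If $Y_k<X_k$, then $R_k=0$, and so $Y_j=0$ for all $j>k$. If $Y_k>X_k$, then $R_k=L_k$, and so $Y_j=\lambda_j$ for all $j>k$. □

The next proof uses the tree decomposition of Brent [5].

**Lemma A.2** *An expression of length $s$ in one real variable has at most $s^7$ affine pieces.*

*Proof* We use induction on $s$, the case $s=1$ being clear. For $s\ge2$, descend from the root, always to the larger child, until the current subexpression $g$ has length at most $2s/3$. Its length is then at least $s/3$.

The whole expression is $F(g)$, where $F$ is a composition of maps $y\mapsto y+u$, $y\mapsto y\vee u$ and $y\mapsto y\wedge u$. The expressions $u$ that occur have total length at most $2s/3$. We claim that
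$$F(y)=\big((y+u_0)\vee u_-\big)\wedge u_+\qquad\text{with }u_-\le u_+,$$
where each of $u_-,u_0,u_+$ is a constant, possibly infinite, or an expression of length at most $2s/3$. To see this, start from $(u_-,u_0,u_+)=(-\infty,0,+\infty)$. An addition of $u$ acts on all three entries, while $\vee\,u$ and $\wedge\,u$ act on $u_-$ and $u_+$ only.

By the induction hypothesis, the line splits into at most $4(2s/3)^7$ intervals on which $g$, $u_0$ and $u_\pm$ are all affine or infinite. On each of them, $F(g)$ has at most three pieces. Finally, $12(2s/3)^7\le s^7$. □
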